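# Joint Distributions of Order Statistics under Bounded Interactions: A Computational Threshold on Trees at the Kesten–Stigum Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for the joint distribution of $d$ order statistics of a Markov random field take time exponential in $d$ and in the width of the graph. We determine, apart from the critical points, when both exponentials can be removed at the price of a small relative error. Our fields have maximum degree $\Delta$, edge potentials in $[1,B]$, and vertex weights within a fixed factor of a common, arbitrary distribution. Let $\theta=(B-1)/(B+1)$. We give a fully polynomial randomized approximation scheme for any number of order statistics at any thresholds. It works on all graphs when $(\Delta-1)\theta<1$, and on trees when $(\Delta-1)\theta^2<1$. When $(\Delta-1)\theta^2>1$, approximation is NP-hard on trees, although ordinary inference there is easy. The algorithm rests on a concave program that determines the probability up to a polynomial factor, however many values the variables take.

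## 1 Introduction

Quantile risk constraints, step-up testing procedures and simultaneous confidence bands all concern many order statistics at once. Simulation estimates their joint distribution to additive error, but says little about rare events. Exact methods handle rare events, but only for a few order statistics. For variables that depend on each other through a graph, Galgana, Greenwald and Oyakawa [14] give a dynamic program that is exponential both in the number of order statistics and in the size of the graph's boundary sets.

**Main Contribution.** For fields with bounded interactions and comparable marginals, we find the interaction strength at which relative approximation turns from easy to hard. On trees this is the Kesten–Stigum bound. We first state the problem.

**Definition 1.** Fix an integer $\Delta\ge2$ and reals $B>1$ and $H\ge1$. A *bounded field* on a graph $G=(V,E)$ with $n$ vertices and maximum degree at most $\Delta$ is a random vector $X\in[q]^V$ with
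$$\mathbb P(X=\sigma)\ \propto\ \prod_{v\in V}\nu_{\sigma_v}h_v(\sigma_v)\prod_{uv\in E}\psi_{uv}(\sigma_u,\sigma_v).$$
Here $\nu$ is any positive vector, $1\le h_v\le H$ and $1\le\psi_{uv}\le B$. Given ranks $c_1<\dots<c_d$ and intervals $J_1,\dots,J_d$, the *rectangle probability* is
$$\mathbb P\big(X_{(c_1)}\in J_1,\dots,X_{(c_d)}\in J_d\big).$$
The *joint cdf* is the case $J_i=(-\infty,x_i]$.

The numbers $n,q,d$ and the rational weights are all part of the input. The potentials may differ from edge to edge. Throughout,
$$b=\Delta-1,\qquad \theta=\frac{B-1}{B+1}.$$
An FPRAS returns a $(1\pm\varepsilon)$-approximation with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$.

**Theorem 1.** *Rectangle probabilities of bounded fields have an FPRAS*

*(a) on all graphs of maximum degree at most $\Delta$, if $b\theta<1$;*

*(b) on all forests of maximum degree at most $\Delta$, if $b\theta^2<1$.*

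*The degree of the polynomial depends only on $\Delta$, $B$ and $H$.*

**Theorem 2.** *The following hold for bounded fields, even with $H=1$.*

*(a) If $b\theta>1$, the joint cdf has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.*

*(b) If $b\theta^2>1$, there is $c>0$ such that approximating the joint cdf on trees within a factor $e^{n^c}$ is NP-hard.*

For $\Delta=3$, the thresholds are $B=3$ on graphs and $B=3+2\sqrt2$ on trees. Theorem 2(a) follows at once from known results. Theorem 2(b) is of a different kind. On a tree the normalizing constant is easy to compute, and so is the joint cdf for each fixed $d$. The hardness is caused by the number of order statistics.

For paths, $b=1$ and every $B$ is allowed. Theorem 1 therefore covers every Markov chain, homogeneous or not, whose initial and transition densities with respect to $\nu$ lie between two fixed positive constants. It does not cover chains with forbidden transitions, such as the random walk studied in [14].

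Section 2 restates the problem in terms of balls and bins, and Section 3 discusses earlier work. Sections 4 and 5 prove Theorems 1 and 2. Section 6 treats real-valued variables and critical trees, and Section 7 concludes.

## 2 The Combinatorial Problem

Regard vertices as balls and values as bins. Let $N(\sigma)\in\mathbb N^q$ be the vector of bin counts, and write $N_{1:j}=N_1+\dots+N_j$. Since $X_{(c)}\le j$ exactly when $N_{1:j}\ge c$, a rectangle event has the form
$$l_j\le N_{1:j}\le u_j\quad\text{for all }j\in[q].$$
We use a softened problem that is closed under fixing the position of a ball.

**Definition 2.** An *instance* on $S\subseteq V$, with $m=|S|\ge1$, is a pair of functions
$$\Psi(\sigma)=\gamma\prod_{v\in S}g_v(\sigma_v)\prod_{uv\in E(G[S])}\psi_{uv}(\sigma_u,\sigma_v),\qquad w(\mathbf k)=\prod_{j=1}^q w_j(k_{1:j}).$$
Here $\gamma>0$, each $w_j$ is a positive log-concave sequence, and $1\le g_v\le HB^{t(v)}$, where $t(v)$ is the number of neighbors of $v$ outside $S$. The *value* of the instance is
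$$Z=\sum_{\sigma\in[q]^S}\Psi(\sigma)\,w(N(\sigma)).$$

Moving one ball changes $\Psi$ by a factor of at most $K=HB^\Delta$. *Pinning* a vertex $v$ to a bin $a$ gives the instance $\Psi(\,\cdot\,,a)$, $w(\,\cdot+e_a)$ on $S\setminus v$. Writing $Z_a$ for its value, we have $Z=\sum_aZ_a$.

It suffices to approximate $Z$. Emptiness of a rectangle event is easy to test. For a nonempty event, put $\nu_{q+1}=1$ and take $S=V$, $\gamma=1$, $g_v=h_v$ and
$$w_j(s)=(\nu_j/\nu_{j+1})^s\,\delta^{\operatorname{dist}(s,[l_j,u_j])},\qquad \delta=\varepsilon\,(qK\nu_{\max}/\nu_{\min})^{-n}.$$
Then $Z$ is within a factor $1+\varepsilon$ of the weight of the event. Taking $\delta=1$ gives the normalizing constant.

The graph enters the analysis through one quantity. Let $\pi_S(u,v)$ be the sum of $\theta^{\text{length}}$ over all self-avoiding paths from $u$ to $v$ in $G[S]$. In particular $\pi_S(v,v)=1$.

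**Lemma 1.** *In both cases of Theorem 1 there is $\Gamma=\Gamma(\Delta,B)$ such that*
$$\sum_{u,v\in S}\pi_S(u,v)\le\Gamma|S|\quad\text{for all }S\subseteq V.\tag{1}$$

*Proof.* At most $\Delta b^{\ell-1}$ paths of length $\ell\ge1$ leave any vertex. This settles case (a).

In case (b), root each component of $G[S]$ at a vertex of degree at most one, so that every vertex has at most $b$ children. A path of length $\ell$ has two legs descending from its highest vertex. It is determined by its orientation, the end of its longer leg, the length $s\le\ell/2$ of its shorter leg, and one of at most $b^s$ descents. So there are at most $2|S|(\ell+1)b^{\ell/2}$ such paths. The resulting series converges when $\theta\sqrt b<1$. ∎

## 3 Related Works

### 3.1 Exact Algorithms

Boncelet Jr. [6] tracks the distribution of all bin counts as the balls are thrown. Galgana, Greenwald and Oyakawa [14] compress his table to $\prod_i(1+c_i-c_{i-1})$ entries by spilling surplus balls into the next bin. On a graph they also store the positions of the boundary balls.

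For independent variables, the trellis method of Kiah, Vardy and Yao [20] is likewise exponential in $d$. Galgana, Shi, Greenwald and Oyakawa [15] achieve polynomial time for a fixed number of populations.

### 3.2 Approximation with Prescribed Counts

For independent variables with arbitrary marginals, our problem is a weighted count of the common bases of two matroids. Approximation schemes for common bases were found recently [9, 22]. They do not accommodate edge potentials, and we do not use them.

Barvinok and Soberón [4] allow edge potentials and arbitrarily many exactly prescribed counts. Their algorithm takes quasi-polynomial time and needs potentials within a small constant times $1/\Delta$ of $1$. With $l_j=u_j$, Theorem 1(a) solves their problem for positive weights in randomized polynomial time, up to the optimal threshold.

A single prescribed count is treated in [8, 18] through local limit theorems. With many counts this approach meets a difficulty: even after the best exponential tilt, the event can have exponentially small probability.

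### 3.3 Gurvits's Capacity

Our concave program is built from Gurvits's capacity [17]. Programs of this form approximate inner products of stable or log-concave polynomials within exponential factors [1, 2]. For permanents with entries of bounded ratio, matrix scaling loses only a polynomial factor [3]. The stationarity conditions of our program are those of expectation consistent inference [23]. What is new is a polynomial error bound for dependent variables, whose generating polynomial need not be log-concave.

### 3.4 Kesten and Stigum's Bound

On a $b$-ary tree, $b\theta^2=1$ is the point beyond which the counts at the leaves remember the root [19]. It also marks a change in the relaxation time of the Ising Glauber dynamics on trees, which nevertheless stays polynomial [5]. We know of no earlier transition from an FPRAS to NP-hardness at this point. Encoding MAX-CUT by gadgets with two phases follows [13, 25]. Here the phases have to be created by the constraints on the order statistics.

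## 4 Our Solution

We replace $Z$ by two easier sums. One keeps the graph and drops the constraints, and the other does the reverse:
$$p(x)=\sum_{\sigma\in[q]^S}\Psi(\sigma)x^{N(\sigma)},\qquad f(y)=\sum_{\sigma\in[q]^S}w(N(\sigma))y^{N(\sigma)}.$$
Both are homogeneous of degree $m$, and all their coefficients are positive. For $g\in\{p,f\}$ and $\rho$ in the open probability simplex, define
$$\rho_g(x)=\Big(\frac{x_a\partial_ag(x)}{m\,g(x)}\Big)_{a\in[q]},\qquad \Phi_g(\rho)=\min_{\xi\in\mathbb R^q}\Big\{\frac1m\log g(\rho e^\xi)-\langle\rho,\xi\rangle\Big\}.$$
Products, quotients and functions of vectors are taken coordinatewise. The vector $\rho_g(x)$ lists the mean fraction of balls in each bin under the tilt $x$.

As for any exponential family with full support, each $\rho$ equals $\rho_g(x)$ for some $x>0$. This $x$ is unique up to scale and depends smoothly on $\rho$. For it,
$$\Phi_g(\rho)=\tfrac1m\log g(x)+\langle\rho,\log(\rho/x)\rangle,\qquad \nabla\Phi_g(\rho)=\log(\rho/x).\tag{2}$$
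Gradients on the simplex are defined up to additive constants. We measure them by $\|\cdot\|_*$, the supremum norm modulo constants.

**Definition 3.** Let $\operatorname{Ent}(\rho)=-\langle\rho,\log\rho\rangle$. The *estimate* of an instance is
$$U=\exp\Big(m\sup_\rho F(\rho)\Big),\qquad F=\Phi_p+\Phi_f+\operatorname{Ent}.$$

In this section we assume (1). The letter $C$ and the constants in $O(\cdot)$ are bounded by polynomials in $\Gamma$ that depend only on $\Delta,B,H$. They never depend on $m$, $q$ or $w$.

**Theorem 3.** *Under (1), every instance satisfies $|\log U-\log Z|\le C\log m$.*

### 4.1 The Graph

Let $\mathbb P_x$ be the law proportional to $\Psi(\sigma)x^{N(\sigma)}$, and let $\bar x=x/\|x\|_1$. Conditionally on the values at any set of other vertices,
$$\bar x_a/K\le\mathbb P_x(X_v=a\mid\cdots)\le K\bar x_a.\tag{3}$$
The same bounds hold for $\rho_p(x)_a$. The next proof uses the edge-by-edge recursion of Goldberg, Martin and Paterson [16].

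**Lemma 2.** *For distinct $u,v\in S$ and all $a,a',j\in[q]$,*
$$\big|\mathbb P_x(X_v=j\mid X_u=a)-\mathbb P_x(X_v=j\mid X_u=a')\big|\le (K/\theta)\,\bar x_j\,\pi_S(u,v).$$

*Proof.* We induct on $|S|$. Pinning $u$ to $a$ attaches a factor $\psi_{uu'}(a,\cdot)$ to each neighbor $u'\in S$. Switch these factors from $a$ to $a'$ one at a time. Every intermediate law comes from an instance on $S\setminus u$.

If $u'=v$, the switch changes the probability of $X_v=j$ by at most $K\bar x_j$, by (3).

Otherwise, the switch multiplies the law by a function of $X_{u'}$ with mean one and with range in some interval $[s,B^2s]$. The law of $X_{u'}$ moves in total variation by at most
$$\max_s\frac{(1-s)(B^2s-1)}{s(B^2-1)}=\theta.$$
The conditional law given $X_{u'}$ does not change. By induction, the probability of $X_v=j$ changes by at most $K\bar x_j\pi_{S\setminus u}(u',v)$.

Now sum over $u'$ and use $\pi_S(u,v)=\theta\sum_{u'}\pi_{S\setminus u}(u',v)$. ∎

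**Lemma 3.** *For all $\rho,\rho'$,*
$$\|\nabla\Phi_p(\rho')-\nabla\Phi_p(\rho)\|_*\le C\|\rho'-\rho\|_1.$$
*Moreover, $\Phi_p+(1-\kappa)\operatorname{Ent}$ is concave for some $\kappa\ge1/C$.*

*Proof.* Let $\rho=\rho_p(x)$. Define a self-adjoint operator $T$ on $L^2(\rho)$ by
$$\langle\xi,T\xi\rangle_\rho=\frac1m\operatorname{Var}_x\Big(\sum_v\xi(X_v)\Big).$$
Then $T=I+R$, where $(R\xi)_a=\sum_jR_{aj}\xi_j\rho_j$ and
$$m\rho_a\rho_jR_{aj}=\sum_{u\ne v}\operatorname{Cov}_x(\mathbf 1_{X_u=a},\mathbf 1_{X_v=j})-\sum_v\mathbb P_x(X_v=a)\mathbb P_x(X_v=j).$$
Lemma 2, (1) and (3) give $|R_{aj}|\le C$. Hence
$$\|R\xi\|_\infty\le C\|\xi\|_{L^1(\rho)},\qquad T\preceq(1+C)I.\tag{4}$$

For a lower bound on $T$, choose an independent set of at least $m/(\Delta+1)$ vertices and condition on all other vertices. The chosen variables become independent. By (3), each has a law that is pointwise at least $\rho/K^2$. So on functions of mean zero,
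$$T\succeq \frac{1}{(\Delta+1)K^2}\,I.\tag{5}$$

Move $\rho$ with velocity $\dot\rho=\rho\chi$, where $\chi$ has mean zero. Then $\log x$ moves with velocity $T^{-1}\chi$. By (2), $\nabla\Phi_p$ moves with velocity $\zeta=\chi-T^{-1}\chi$.

The function $\zeta$ has mean zero and satisfies $T\zeta=R\chi$. So (4) and (5) give $\|\zeta\|_{L^2(\rho)}\le C\|\dot\rho\|_1$. Applying (4) to $\zeta=R\chi-R\zeta$ improves this to $\|\zeta\|_\infty\le C\|\dot\rho\|_1$. Integrating along a segment proves the first claim.

By (4), the second derivative of $\Phi_p$ in direction $\dot\rho$ satisfies
$$\langle\chi,\zeta\rangle_\rho\le(1-\kappa)\langle\chi,\chi\rangle_\rho,\qquad\kappa=1/(1+C).$$
The second derivative of $\operatorname{Ent}$ is $-\langle\chi,\chi\rangle_\rho$. This proves the second claim. ∎

### 4.2 The Constraints

**Lemma 4.** *The function $\Phi_f$ is concave. Also, $f\,\partial_a\partial_jf\le\partial_af\,\partial_jf$ on the positive orthant for all $a,j$.*

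*Proof.* We have $f=m!\sum_{|\mathbf k|=m}w(\mathbf k)y^{\mathbf k}/\mathbf k!$. The function $-\log w$ is a sum of convex functions of nested partial sums, so it is M-convex on $\{|\mathbf k|=m\}$ [21, §6.3]. Brändén and Huh prove that every such polynomial with $-\log w$ M-convex is log-concave on the positive orthant [7, Theorems 3.14 and 2.30]. Thus $\Phi_f$ is a minimum of concave functions of $\rho$. Log-concavity also gives the inequality for $a=j$.

For $a<j$, the inequality says that $\operatorname{Cov}(N_a,N_j)\le0$ under the law proportional to $w(\mathbf k)y^{\mathbf k}/\mathbf k!$. Under this law the partial sums $N_{1:i}$ form a Markov chain.

Let $L_i(s)$ be the total weight contributed by the first $i$ bins when they hold $s$ balls. Then $L_i$ is $w_i$ times the convolution of $L_{i-1}$ with $(y_i^k/k!)_k$. So every $L_i$ is log-concave.

Given $N_{1:i}=s$, the pair $(N_{1:i-1},N_i)$ has a product of two log-concave weights, conditioned on its sum. Each coordinate therefore increases with $s$ in the likelihood ratio order, as in Efron [10]. By iteration, $\mathbb E[N_a\mid N_{1:i}]$ is nondecreasing whenever $a\le i$. Reading the bins in reverse, $\mathbb E[N_j\mid N_{1:i}]$ is nonincreasing whenever $j>i$.

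Take $i=a$. Given $N_{1:a}$, the counts $N_a$ and $N_j$ are independent. Their covariance is thus that of a nondecreasing and a nonincreasing function of one variable, which is at most zero. ∎

### 4.3 The Recurrence

Call a pair $x,y>0$ *$\epsilon$-matched* if $\rho=xy$ is a probability vector and
$$\|\log(\rho_p(x)/\rho)\|_\infty\le\epsilon,\qquad\|\rho_f(y)-\rho\|_1\le\epsilon.$$
The weaker norm in the second condition is needed. Pinning one ball can fill a bin, and so change a coordinate of $\rho_f$ by an enormous factor.

**Lemma 5.** *If $(x,y)$ is $\epsilon$-matched, then $\log U=\log\big(p(x)f(y)\big)+O(m\epsilon^2)$.*

*Proof.* Put $\rho'=\rho_p(x)$ and $\rho''=\rho_f(y)$. Then $\|\rho'-\rho\|_1\le2\epsilon$, and
$$0\le\mathrm{KL}(\rho'\|\rho)\le\langle\rho'-\rho,\log(\rho'/\rho)\rangle\le2\epsilon^2.$$
By (2),
$$\Phi_p(\rho')=\tfrac1m\log p(x)+\langle\rho',\log y\rangle+O(\epsilon^2),\qquad\|\nabla\Phi_p(\rho')-\log y\|_*=O(\epsilon).$$
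Since $\|\rho''-\rho'\|_1\le3\epsilon$, Lemma 3 shows that both statements hold with $\rho''$ in place of $\rho'$.

By (2) again, $\Phi_f+\operatorname{Ent}$ has value $\frac1m\log f(y)-\langle\rho'',\log y\rangle$ and gradient $-\log y$ at $\rho''$. Adding,
$$F(\rho'')=\tfrac1m\log\big(p(x)f(y)\big)+O(\epsilon^2),\qquad\|\nabla F(\rho'')\|_*=O(\epsilon).$$

By Lemmas 3 and 4, $F-\kappa\operatorname{Ent}$ is concave. With Pinsker's inequality this gives, for every $\tilde\rho$,
$$F(\tilde\rho)\le F(\rho'')+C\epsilon\|\tilde\rho-\rho''\|_1-\tfrac\kappa2\|\tilde\rho-\rho''\|_1^2\le F(\rho'')+O(\epsilon^2).\qquad∎$$

*Proof of Theorem 3.* We first find an exactly matched pair. For $x$ in the closed simplex, let $y=\nabla p(x)/(mp(x))$, and map $x$ to the normalization of $\nabla f(y)$. This map is continuous and takes positive values. Brouwer's theorem gives a positive fixed point $x$. By Euler's identity, $\langle x,y\rangle=1$, and then $\nabla f(y)=mf(y)x$. Hence
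$$\rho:=xy=\rho_p(x)=\rho_f(y),$$
and Lemma 5 gives $U=p(x)f(y)$.

By (1), some vertex $v$ has $\sum_u\pi_S(v,u)\le\Gamma$. Let $p_a,f_a,U_a$ belong to the instance with $v$ pinned to $a$. Then $p=\sum_ax_ap_a$ and $f_a(y)=\partial_af(y)/m=x_af(y)$. We obtain the exact identity
$$\sum_ap_a(x)f_a(y)=p(x)f(y)=U.\tag{6}$$
When $m=1$ the left side is $Z$, so $U=Z$.

Let $m\ge2$. We claim that $(x,y)$ is $O(1/m)$-matched for every pinned instance. By Lemma 2, (3) and the choice of $v$,
$$(m-1)\rho_{p_a}(x)_j=\sum_{u\ne v}\mathbb P_x(X_u=j\mid X_v=a)=m\rho_j+O(\rho_j).$$
The ratio $\rho_{p_a}(x)_j/\rho_j$ also lies in $[K^{-2},K^2]$, so its logarithm is $O(1/m)$. By Lemma 4,
$$\rho_{f_a}(y)_j=\frac{y_j\,\partial_a\partial_jf(y)}{(m-1)\,\partial_af(y)}\le\frac m{m-1}\rho_j.$$
Both vectors sum to one, so $\|\rho_{f_a}(y)-\rho\|_1\le2/(m-1)$. This proves the claim.

Lemma 5 now gives $U_a=p_a(x)f_a(y)e^{O(1/m)}$. By (6),
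$$U=e^{O(1/m)}\sum_aU_a.$$
The values $Z$ satisfy the same recurrence with no error. Induction on $m$ bounds $|\log(U/Z)|$ by $C\sum_{i=2}^m1/i$. ∎

The case of exactly prescribed counts is needed in Section 5.

**Corollary 1.** *Under (1), if $\mathbf k$ has positive integer entries with sum $m$, then*
$$\sum_{N(\sigma)=\mathbf k}\Psi(\sigma)=\binom m{\mathbf k}\exp\big(m\Phi_p(\mathbf k/m)+O(\log m)\big).$$

*Proof.* Take $w_j(s)=\delta^{|s-k_{1:j}|}$ and let $\delta\downarrow0$. Then $f$ decreases to $\binom m{\mathbf k}y^{\mathbf k}$. Put $\rho^0=\mathbf k/m$. The function
$$\Phi_f(\rho)+\operatorname{Ent}(\rho)=\min_{y>0}\big\{\tfrac1m\log f(y)-\langle\rho,\log y\rangle\big\}$$
is at least $\frac1m\log\binom m{\mathbf k}$ at $\rho^0$. Testing $y_j=K^{\operatorname{sign}(\rho_j-\rho^0_j)}$ bounds it above, uniformly in $\rho$, by
$$\tfrac1m\log\tbinom m{\mathbf k}-\|\rho-\rho^0\|_1\log K+o(1).$$
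By (2) and (3), $\|\nabla\Phi_p\|_*\le\log K$. Hence $\sup F\to\frac1m\log\binom m{\mathbf k}+\Phi_p(\rho^0)$, and Theorem 3 applies. ∎

### 4.4 Algorithm and Performance Analysis

We now prove Theorem 1. Real numbers are computed to polynomially many bits. Randomized subroutines are repeated until their total failure probability is small.

**Step 1: evaluating $f$ and $p$.** The recursion for $L_i$ in Lemma 4 evaluates $f$ in $O(qm^2)$ operations. On a forest, the sum-product algorithm evaluates $p$.

On a general graph with $b\theta<1$ we use a theorem of Feng, Guo, Yin and Zhang [11]. For $u\ne v$, the influence of $u$ on $v$ is the largest total variation distance between the laws of $X_v$ given two values of $X_u$. Suppose that, under all pinnings, the influence matrix has bounded spectral radius and entries bounded away from $1$. Then Glauber dynamics mixes in $m^{O(1)}\log(1/\mu_{\min})$ steps, where $\mu_{\min}$ is the smallest probability of a configuration. The exponent does not depend on $q$.

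Lemma 2 and the path count in Lemma 1(a) bound every row sum by a constant. By (3), every entry is at most $1-1/K$. So we can sample from $\mathbb P_x$ under any pinning, and successive estimation of marginals gives an FPRAS for $p(x)$.

**Step 2: evaluating $U$.** We use a standard fact. Suppose a convex function on a box or simplex in $\mathbb R^q$ is bounded in absolute value by $M$. Then its infimum can be estimated within $\epsilon$ from $\operatorname{poly}(q,M,1/\epsilon)$ evaluations of inverse-polynomial accuracy. One shrinks the domain slightly, averages the function over a small ball, and runs projected stochastic gradient descent [12].

The objective defining $\Phi_g(\rho)$ is convex in $\xi$. At a minimizer, $e^{-\xi}$ is proportional to $\nabla g(\rho e^\xi)$. Ratios of partial derivatives are at most $K$ for $p$, and at most $\max w/\min w$ for $f$. So $\xi$ may be confined to a box of polynomial size, and we can evaluate $F$ to any inverse-polynomial accuracy.

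The function $F$ is concave and polynomially bounded. A second use of the same fact estimates $\sup F$ within $1/m$. By Theorem 3, we thus obtain the value of any instance within a factor $\Lambda=e\,n^C$.

**Step 3: removing the polynomial factor.** We use the tree walk of Sinclair and Jerrum [24]. Order the vertices, and form the tree of partial assignments. A node $\omega$ is an instance with value $Z_\omega$. Give the edge above $\omega$ the weight $\hat Z_\omega$, where $\hat Z_\omega$ is the estimate from Step 2. Compute it when first needed and store it. At the leaves use exact values.

Run the lazy random walk with these edge weights from the root. The edge above $\omega$ and all edges below it have total weight at most
$$n\Lambda Z_\omega\le n\Lambda^2\hat Z_\omega.$$
So the walk has conductance $\Omega(1/(n\Lambda^2))$. The root and the set of leaves each have stationary mass at least $1/(2n\Lambda^2)$. Conditioned on the leaves, the stationary law is exactly proportional to $\Psi(\sigma)w(N(\sigma))$.

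We can therefore sample from this law, to any inverse-polynomial error, in polynomial time. Use the samples to find a bin of probability at least $1/(2q)$ for the first vertex. Estimate that probability to relative error $O(\varepsilon/n)$, pin the vertex, and repeat. The weight of the final assignment, divided by the product of the estimates, approximates $Z$. ∎

## 5 Hardness above the Thresholds

For Theorem 2(a), take $q=2$ and $\nu_j=h_v=1$. Let $\psi$ equal $1$ on equal values and $B'$ on unequal values, where $B'\le B$ is rational and $b(B'-1)/(B'+1)>1$. Then $\mathbb P(X_{(n)}\le1)$ is the reciprocal of an antiferromagnetic Ising partition function in the non-uniqueness region. On $\Delta$-regular graphs this has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$ [13, 25].

The rest of this section proves Theorem 2(b). Prescribing bin counts imposes a quadratic penalty on sums of spins. Above the Kesten–Stigum bound, these sums fluctuate enough for the penalty to encode MAX-CUT.

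### 5.1 Preliminaries

**Lemma 6.** *Take a set of labels whose size divides $n$, and write $\langle\cdot\rangle$ for the uniform average over it. Let $a_1,\dots,a_n$ be functions of the label with $\langle a_i\rangle=0$ and $|a_i|\le\eta$, where $\eta$ is below a small absolute constant. Draw $n$ labels independently, the $i$th with density $1+a_i$ relative to the uniform law. Let $P(a)$ be the probability that all labels occur equally often. With $\bar a=\frac1n\sum_ia_i$ and absolute implied constants,*
$$\log\frac{P(a)}{P(0)}=-(1+O(\eta))\,\frac n2\langle\bar a^2\rangle+O(\log n).$$

*Proof.* Apply Corollary 1 to the edgeless graph with $\Psi=\prod_i(1+a_i)$. Write the tilt as $1+\omega$ with $\langle\omega\rangle=0$. Up to $O(\log n)$, the left side is the minimum over $\omega>-1$ of
$$\sum_i\log\big(1+\langle a_i\omega\rangle\big)-n\langle\log(1+\omega)\rangle.$$
At the minimizer the mean label frequencies are uniform. Each tilted label law has density $(1+\omega)(1+O(\eta))$, so $\|\omega\|_\infty=O(\eta)$. For such $\omega$ the objective equals
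$$n\langle\bar a\omega\rangle+(1+O(\eta))\tfrac n2\langle\omega^2\rangle.$$
Completing the square gives the lower bound, and $\omega=-\bar a$ gives the upper bound. ∎

### 5.2 A Tree with Two Phases

Fix a rational $B'<B$ such that $\vartheta=(B'-1)/(B'+1)$ is positive and $b\vartheta^2>1$. Constants now depend on $b$ and $\vartheta$. Let $([k],\mathcal E)$ be a MAX-CUT instance with $k$ large.

Take a complete $b$-ary tree of depth $\ell+L$, where $\ell$ and $L$ will be $O(\log k)$. Its vertices carry spins $s_i=\pm1$. An edge has weight $B'$ if its spins agree and $1$ otherwise. Spins at distance $j$ then have correlation $\vartheta^j$.

Call the $r=b^\ell$ vertices at depth $\ell$ *blocks*, and put
$$W_v=(b\vartheta)^{-L}\sum_{\text{leaves }i\text{ below }v}s_i,\qquad Y=r^{-1/2}\sum_{\text{blocks }v}W_v.$$
Then $\mathbb E[W_v\mid s_v]=s_v$. Grouping pairs of leaves by their lowest common ancestor gives
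$$\mathbb EW_v^2\le C_1:=\sum_{j\ge0}(b\vartheta^2)^{-j}.$$

Fix a rational $\lambda>0$ with $\sqrt\lambda\,C_1\le\frac12$. Let $\mathbb E_t$ denote expectation under the law reweighted by $\exp(tY^2-\lambda\sum_vW_v^2)$. Let $\phi(t)$ be the logarithm of the mean of this weight. Then $\phi$ is convex and $\phi'(t)=\mathbb E_tY^2$.

**Lemma 7.** *We have $\phi'(0)\ge\frac14(b\vartheta^2)^\ell$ and $\phi'(\lambda/2)\le2C_1r$.*

*Proof.* By symmetry, $\mathbb E[e^{-\lambda W_v^2}\mid s_v]$ does not depend on $s_v$. So under $\mathbb E_0$ the spins down to depth $\ell$ keep their original law. Given those spins, the subtrees below the blocks remain independent.

Write $\mathbb E_0[W_v\mid s_v]=\mu s_v$. Since $1-e^{-u^2}\le|u|$,
$$\mathbb E[W_ve^{-\lambda W_v^2}\mid s_v=1]\ge1-\sqrt\lambda\,C_1\ge\tfrac12,$$
and so $\mu\ge\frac12$. Thus $\mathbb E_0[Y\mid s_{\rm root}]=\mu(b\vartheta^2)^{\ell/2}s_{\rm root}$. Jensen's inequality gives the first bound.

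Since $Y^2\le\sum_vW_v^2$, we have $\phi(\lambda)\le0$. By Jensen's inequality, $\phi(\lambda/2)\ge-\lambda C_1r$. Convexity gives the second bound. ∎

Choose the least $\ell$ with $\frac14(b\vartheta^2)^\ell\ge k^7$. By Lemma 7, $\log\phi'$ rises by only $O(\log k)$ on $[0,\lambda/2]$. Split this range into $k^4$ intervals of length $2\tau$, where $\tau=\lambda/(4k^4)$. On one of them, $\log\phi'$ rises by $O(k^{-4}\log k)$.

Both $\phi$ and $\phi'$ can be computed to high precision by a dynamic program on the tree that tracks the sum of the leaf spins. So in polynomial time we can find an interval on which $\phi'$ varies by a factor of at most $1+k^{-3}$. Let $t$ be its midpoint, and put $M=\phi'(t)\ge k^7$. Then
$$\phi(t\pm\tau)-\phi(t)\mp\tau M\le\tau M/k^3,$$
and therefore
$$\mathbb E_t\,e^{\tau|Y^2-M|}\le2e^{\tau M/k^3}.\tag{7}$$
Under $\mathbb E_t$, then, $Y$ is symmetric and concentrated near $\pm\sqrt M$.

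### 5.3 The Reduction

**A quadratic form.** Take $k$ independent copies of the tree, with sums $Y_1,\dots,Y_k$. Together they have $D=kr$ blocks. Put $J=\tau/k$, so that $JM\ge\lambda k^2/4$, and define
$$\mathcal Q(W)=\lambda\sum_vW_v^2-t\sum_\alpha Y_\alpha^2+J\sum_{\alpha\alpha'\in\mathcal E}Y_\alpha Y_{\alpha'}.$$
The last term is at most $\frac\tau2\sum_\alpha Y_\alpha^2$ in absolute value, and $t+\tau\le\lambda/2$. So the eigenvalues of $\mathcal Q$ lie in $[\lambda/2,2\lambda]$. Write $\mathcal Q(W)=\|AW\|_2^2$ with $A$ symmetric. Since $\lambda\le\frac14$, every entry of $A$ has absolute value at most $1$.

By definition,
$$\mathbb Ee^{-\mathcal Q}=e^{k\phi(t)}\,\mathbb E_t\exp\Big(-J\sum_{\mathcal E}Y_\alpha Y_{\alpha'}\Big).$$
Under $\mathbb E_t$, write $Y_\alpha=\chi_\alpha|Y_\alpha|$ with uniform signs that are independent of each other and of the moduli. The number $|Y_\alpha Y_{\alpha'}|$ lies between $Y_\alpha^2$ and $Y_{\alpha'}^2$. Hence
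$$J\Big|\sum_{\mathcal E}(Y_\alpha Y_{\alpha'}-M\chi_\alpha\chi_{\alpha'})\Big|\le\tau\sum_\alpha|Y_\alpha^2-M|.$$

Apply (7), using $\mathbb Ee^{-\xi}\ge1/\mathbb Ee^{\xi}$ for the lower bound. Replacing each $Y_\alpha Y_{\alpha'}$ by $M\chi_\alpha\chi_{\alpha'}$ changes the logarithm of the expectation by at most $k\log2+JM/k$. The average over the signs is within a factor $2^k$ of its largest term. Therefore
$$\log\mathbb Ee^{-\mathcal Q}=k\phi(t)+JM\big(2\operatorname{maxcut}-|\mathcal E|+O(1/k)\big).\tag{8}$$

**Realizing the form by counts.** Add fewer than $2D$ isolated vertices, so that the number $n$ of vertices is a multiple of $2D$. Then $n\le4Db^L$. Put
$$\eta=\frac{\sqrt{2Dn}}{(b\vartheta)^L}\le\sqrt8\,D\,(b\vartheta^2)^{-L/2}.$$
Choose $L=O(\log k)$ so that $\eta\le1/D$. This choice depends only on $D$, so it can be made before $t$ is computed. It makes $n$ polynomial in $k$.

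The value of a vertex now consists of its spin and one of $2D$ labels $(e,\pm)$, with $e\in[D]$. A leaf $i$ below block $v$ receives the vertex weight $1+a_i$, where
$$a_i(e,\pm)=\pm\eta A_{ev}s_i.$$
All other vertices have $a_i=0$. Summing over the labels shows that the spins keep their law. Given the spins, the labels are as in Lemma 6, and
$$\frac n2\langle\bar a^2\rangle=\frac{\eta^2(b\vartheta)^{2L}}{2Dn}\|AW\|_2^2=\mathcal Q(W).$$

Let $\mathcal B$ be the event that all labels occur equally often. Lemma 6 bounds its probability above and below by expressions
$$P(0)\,n^{\pm O(1)}\,\mathbb Ee^{-(1\mp O(\eta))\mathcal Q}.$$
For $s\ge0$, the derivative of $-\log\mathbb Ee^{-s\mathcal Q}$ lies between $0$ and $\mathbb E\mathcal Q=O(D)$. Since $\eta D\le1$,
$$\log\mathbb P(\mathcal B)=\log P(0)+\log\mathbb Ee^{-\mathcal Q}+O(\log k).\tag{9}$$
The number $P(0)$ is an explicit multinomial probability. By (8) and (9), an approximation of $\mathbb P(\mathcal B)$ within a factor $2e^k$ determines the maximum cut.

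**A bounded field on a tree.** Absorb $(1+a_i)/(1-\eta)$ into the edge above each leaf $i$. For large $k$, all edge potentials then lie in $[1,B]$, and no vertex weights remain. Rounding the potentials to $n$ bits changes probabilities by a factor $1+o(1)$. Finally, join the components at leaves and isolated vertices by edges with $\psi\equiv1$. This gives a tree of maximum degree $\Delta$ without changing the law.

**A joint cdf.** Number the labels $1,\dots,2D$, and order the values by label first. Let $n_j$ count the vertices with label at most $j$. The event
$$\{n_j\ge jn/(2D)\text{ for all }j<2D\}$$
is a joint cdf event for $2D-1$ order statistics.

Give each value with label $j$ the weight $\nu=\Xi^j$, where $\Xi$ is an integer with $\Xi\ge(4DB)^n$ and polynomially many bits. This multiplies the weight of a configuration by $\Xi^{2Dn-\sum_{j<2D}n_j}$. Within the event, the configurations in $\mathcal B$ receive the largest power of $\Xi$, and all others lose a factor of at least $\Xi$. So $\mathcal B$ carries at least half the weight of the event.

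Normalizing constants on a tree can be computed exactly. Hence approximating this joint cdf within $e^k$ approximates the original $\mathbb P(\mathcal B)$ within $2e^k$. Since $k\ge n^c$ for a constant $c>0$, Theorem 2(b) follows. ∎

## 6 Extensions

### 6.1 Real-Valued Variables

For continuous variables, [14] subdivides each bin into micro-bins. Under bounded interactions, a random subdivision has a provable relative error and needs no smoothness.

**Corollary 2.** *Theorem 1 holds when $\nu$ is a probability measure on $\mathbb R$ and $h_v,\psi_{uv}$ are measurable functions within the same bounds. We assume oracles that evaluate these functions, return $\nu(I)$ for an interval $I$, and sample from $\nu$ conditioned on $I$.*

*Proof.* The endpoints of $J_1,\dots,J_d$ cut the line into $O(d)$ bins. Discard the bins of mass zero. From each remaining bin $I$ draw $M$ points, treat them as distinct values, and give each the mass $\nu(I)/M$. Let $Z>0$ be the weight of an event determined by the bins, and let $\hat Z$ be its weight in this finite field.

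In the finite field, condition on the event, on the bin of a vertex, and on the values of all other vertices. The vertex then uses any given point with probability at most $K/M$. So the number of vertices using that point is stochastically dominated by $\operatorname{Bin}(n,K/M)$.

Redrawing the point multiplies the weight of a configuration by at most $K$ for each vertex using it. It therefore changes $\log\hat Z$ by at most $nK^2/M$. By the bounded differences inequality, $\log\hat Z$ is sub-Gaussian with variance proxy $O(n^2d/M)$.

Configurations that use some point twice carry at most a fraction $Kn^2/M$ of $\hat Z$. The others have expected total weight between $(1-n^2/M)Z$ and $Z$. Thus $\mathbb E\hat Z=(1+O(n^2/M))Z$.

Taking $M$ to be a large multiple of $n^2d/\varepsilon^2$ gives $\hat Z=(1\pm\varepsilon)Z$ with probability at least $0.99$. Apply this to the rectangle event and to the whole space, and then use Theorem 1. ∎

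### 6.2 Critical Trees

**Corollary 3.** *If $b\theta^2=1$, rectangle probabilities of bounded fields on forests have a randomized approximation scheme whose running time is $\exp((\log n)^{O(1)})$ times a polynomial in the input length and $1/\varepsilon$.*

*Proof.* A forest on $m$ vertices has at most $\min\{m^2,\,2m(\ell+1)b^{\ell/2}\}$ oriented paths of length $\ell$. So (1) holds with $\Gamma=O(\log^2n)$. The constant in Theorem 3 is polynomial in $\Gamma$. The algorithm of Section 4.4 therefore applies with $\Lambda=\exp((\log n)^{O(1)})$. ∎

## 7 Conclusion

For fields with bounded degree, bounded interactions and comparable marginals, the joint distribution of any number of order statistics can be approximated in polynomial time below the uniqueness threshold on graphs, and below the Kesten–Stigum bound on trees. Neither threshold can be raised unless $\mathrm{NP}=\mathrm{RP}$.

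The exponent in the running time depends on $\Delta$, $B$ and $H$. We have not optimized it or tested the algorithm in practice. It remains open whether the estimate $U$ is within a constant factor of $Z$ below the thresholds, and whether polynomial time is possible at the two critical points.
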